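# Sharp Poincaré comparisons for Multiple-try Metropolis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caprio, Power and Wang compared Multiple-try Metropolis with its ideal infinite-try limit through a weak Poincaré inequality, assuming positive and negative moments of the importance weights. We remove the negative moments and obtain the optimal remainder term. We then prove two comparisons with no remainder. First, for every target, proposal and weight function, the Multiple-try kernel dominates $e^{-2}$ times a Metropolis–Hastings kernel with capped weights. Second, for locally balanced weights and smooth log-concave targets, its Dirichlet form dominates a multiple of the ideal one, and for Gaussian targets we determine up to a constant factor how many tries make this multiple dimension-free. Exponential convergence follows, uniformly in the number of tries.

## 1 Introduction

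Let $\pi$ be a probability distribution on a Polish space $\mathsf E$. A Metropolis–Hastings chain samples from $\pi$ by drawing one candidate from a proposal kernel $q$ and accepting or rejecting it. Multiple-try Metropolis [16] draws $n$ candidates, which can be evaluated in parallel, and selects one according to a weight function $w$. Its acceptance step involves further random draws, which makes the kernel hard to analyse directly.

Caprio, Power and Wang [7] proposed comparing it with the Metropolis–Hastings chain that arises as $n\to\infty$. Their comparison has a remainder term, and gives polynomial convergence rates for the standard Gaussian target. They leave open both exponential rates and the extension to log-concave targets. We find the optimal form of their comparison and address both questions.

### 1.1 The kernels and the main results

Throughout, $\pi$ and $q(x,\cdot)$ have densities with respect to a common $\sigma$-finite measure. The weight $w:\mathsf E^2\to(0,\infty)$ satisfies $(qw)(x):=\int q(x,dy)w(x,y)<\infty$.

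> **Algorithm 1** ($P_n$: Multiple-try Metropolis from the state $x$).
> 1. Draw $Y_1,\dots,Y_n$ independently from $q(x,\cdot)$. Select $Y$ among them with probabilities proportional to $w(x,Y_i)$.
> 2. Set $Z_1=x$ and draw $Z_2,\dots,Z_n$ independently from $q(Y,\cdot)$.
> 3. Move to $Y$ with probability
> $$\min\left\{1,\frac{\pi(Y)q(Y,x)w(Y,x)\sum_i w(x,Y_i)}{\pi(x)q(x,Y)w(x,Y)\sum_i w(Y,Z_i)}\right\}.$$

As in [7], define the importance weights, the ideal proposal and the moments by
$$\varpi(x,y):=\frac{w(x,y)}{(qw)(x)},\qquad q^w(x,dy):=\varpi(x,y)q(x,dy),\qquad M_\varpi(p):=(\pi\otimes q)(\varpi^p).$$
The *ideal* kernel $P_\infty$ is the Metropolis–Hastings kernel with proposal $q^w$. We write $\mathcal E(P,f)$ for the Dirichlet form and $\gamma(P)$ for the spectral gap; see Section 1.3.

The main theorem of [7] states that
$$\mathcal E(P_\infty,f)\le s\,\mathcal E(P_n,f)+\beta_n(s)\|f\|_{\rm osc}^2\qquad\text{for all } s>0\text{ and bounded } f.\tag{1}$$
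If $M_\varpi(2p)$ and $M_\varpi(-2p)$ are both finite for some $p\ge1$, it bounds $\beta_n(s)$ by a multiple of $s^{-p^2/(1+2p)}$. That multiple does not vanish as $n\to\infty$. Our first result gives the optimal bound.

**Theorem 1 (Optimal weak comparison).** *Inequality (1) always holds with a nonincreasing $\beta_n$ such that $\beta_n(s)\to0$ as $s\to\infty$, and also as $n\to\infty$ for each $s\ge1$. For all $p\ge1$, $n\ge1$ and $s>1$,*
$$\beta_n(s)\le M_\varpi(2p)\,R_{n,p}(s),\qquad R_{n,p}(s):=\frac1{n(s-1)}\left(\frac{4s}{n(s-1)^2}\right)^{2p-2}.$$
*For $s\ge1+n^{-1/2}$, the function $R_{n,p}$ is optimal up to a factor depending only on $p$, even among examples with $\varpi\ge1/2$.*

*Proof.* Combine Propositions 5 and 6. ∎

For $s\ge2$ the remainder is thus of order $(ns)^{-(2p-1)}$. At $p=1$, the rate $s^{-1/3}$ becomes $(ns)^{-1}$, under a weaker hypothesis.

A remainder is needed because a point selected among $n$ draws from $q$ has density at most $n$ relative to $q$, whereas $\varpi$ may be unbounded. This suggests a different reference chain. For real $N>1$, define $\tau_N(x)$ and the *capped* proposal $\bar q_N$ by
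$$\int q(x,dy)\min\left\{1,\frac{w(x,y)}{\tau_N(x)}\right\}=\frac1N,\qquad \bar q_N(x,dy):=N\min\left\{1,\frac{w(x,y)}{\tau_N(x)}\right\}q(x,dy).\tag{2}$$
As a function of $\tau$, the integral decreases continuously from $1$ to $0$, and strictly where it is below $1$. So $\tau_N(x)$ is well defined. Let $\bar P_N$ be the Metropolis–Hastings kernel with proposal $\bar q_N$. If $\varpi\le N$, then $\bar P_N=P_\infty$.

**Theorem 2 (Strong comparison without moments).** *For all $n\ge1$, all $N>1$ with $N\ge n$, and all $f\in\mathrm L^2(\pi)$,*
$$\mathcal E(\bar P_N,f)\le e^2\,\frac Nn\,\mathcal E(P_n,f).$$
*The constant $e^2$ cannot be lowered.*

*Proof.* Combine Propositions 7 and 8, noting that $(1-1/N)^{2n-2}\ge e^{-2}$ for $N\ge n$ and that $(1-1/n)^{2n-2}\to e^{-2}$. ∎

We use Theorem 2 to remove the remainder from (1) itself for the locally balanced weights of [9, 13]. Here $\varpi$ is typically unbounded, and the comparison is between Dirichlet forms rather than transition probabilities.

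**Assumption 1.** We have $\mathsf E=\mathbb R^d$ and $\pi\propto e^{-U}$, where $U\in C^2$ and $mI_d\preceq\nabla^2U\preceq LI_d$ with $m\ge0$. The proposal is $q(x,\cdot)=\mathcal N(x,\sigma^2I_d)$ and the weight is $w(x,y)=\sqrt{\pi(y)/\pi(x)}$. With $\xi\sim\mathcal N(0,I_d)$, set
$$B(x):=\tfrac12\big(\mathbb E\,U(x+\sigma\xi)-U(x)\big),\qquad b:=\sup B,\qquad n_\star:=e^{2b}.$$
For some $K\ge1$ and all $x,y$:

- (a) $L\sigma^2\le1$ and $L\sigma^2b\le K$;
- (b) $|B(x)-B(y)|\le K+\frac m8|x-y|^2$;
- (c) $\mathbb E\,(B(x)-B(x+\sigma\xi))_+\le K$.

One always has $0\le B\le L\sigma^2d/4$, so $n_\star\le e^{L\sigma^2d/2}$. When $L\sigma^2\le1$, the assumption holds in the following cases (see Section 3.3).

- **(E1)** Every convex $L$-smooth $U\in C^2$, with $K=\max\{1,L\sigma^2d/4\}$.
- **(E2)** Every Gaussian target, with $K=\max\{1,L^2\sigma^4d/4\}$.
- **(E3)** Targets with $m>0$, $U\in C^4$, $|\nabla\Delta U|\le\Lambda\sqrt d$ and $|\Delta\Delta U|\le\Lambda d$, provided $\sigma^2\le1/(L\sqrt d)$. Then $K$ depends only on $m,L,\Lambda$. This covers strongly log-concave products whose one-dimensional potentials have bounded second, third and fourth derivatives.

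**Theorem 3 (Strong comparison with the ideal chain).** *There is a universal constant $C$ such that, under Assumption 1, for all $n\ge1$ and $f\in\mathrm L^2(\pi)$,*
$$\mathcal E(P_\infty,f)\le e^{CK}\max\left\{1,\frac{n_\star}n\right\}\mathcal E(P_n,f).$$
*For every Gaussian target, the best constant in this inequality is at least $e^{-3K/2}\max\{1,n_\star/n\}$.*

*Proof.* Apply Propositions 9 and 10, and then Theorem 2, with $N=\max\{n,n_\star,e^{1800}\}$. The last claim is Proposition 16. ∎

For example, take $\pi=\mathcal N(0,I_d)$ and $\sigma\le d^{-1/4}$. The best comparison constant is then $\max\{1,e^{\sigma^2d/2}/n\}$ up to universal factors, simultaneously in $n$, $\sigma$ and $d$.

Let $\lambda$ be the largest constant such that $\lambda\operatorname{Var}_\pi(u)\le\pi(|\nabla u|^2)$ for Lipschitz $u$. It is positive for every log-concave $\pi$, and $\lambda\ge m$ [4].

**Theorem 4 (Exponential convergence).** *Under Assumption 1, for $1\le n\le\infty$,*
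$$\gamma(P_n)\ge e^{-CK}\,\lambda\sigma^2\min\{1,n/n_\star\},$$
*with $C$ universal. The lazy kernel $P_{n,\ell}=(\mathsf{Id}+P_n)/2$ satisfies $\|P_{n,\ell}^kf\|_{2,\pi}^2\le e^{-k\gamma(P_n)}\|f\|_{2,\pi}^2$ whenever $\pi(f)=0$. In cases (E2) and (E3), the choice $\sigma^2=\min\{\log(n+1),\sqrt d\}/(Ld)$ gives*
$$\gamma(P_n)\ge c\,\frac mL\cdot\frac{\min\{\log(n+1),\sqrt d\}}d,$$
*where $c>0$ is universal in (E2) and depends only on $m,L,\Lambda$ in (E3).*

*Proof.* For bounded Lipschitz $u$ we have $\operatorname{Var}_\pi(f)^{1/2}\le\|f-u\|_{2,\pi}+\lambda^{-1/2}\pi(|\nabla u|^2)^{1/2}$. Hence $\operatorname{Var}_\pi(f)\le(1+1/(\lambda\sigma^2))\mathcal E_\sigma(f)$, with $\mathcal E_\sigma$ defined in (3) below. The Cramér–Rao inequality gives $\lambda\le L$, so $\lambda\sigma^2\le1$. The gap bound now follows from Proposition 10 and Theorem 2, with $N$ as in the previous proof. The lazy kernel is positive with gap $\gamma(P_n)/2$, which gives the decay. For the stated $\sigma$ we have $L\sigma^2\le d^{-1/2}$, and $n_\star\le\sqrt{n+1}\le2n$ for finite $n$. ∎

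For the standard Gaussian target, this replaces the rate $k^{-p^2/(2(1+2p))}$ of [7, Theorem 3] by an exponential rate, for every $\sigma\le1$ and without requiring $f$ to be bounded.

**Remark 1.** Some regularity such as (b) and (c) is needed to reach a gap of order $d^{-1/2}$ at $\sigma=d^{-1/4}$. Proposition 17 gives a target with condition number $3$ for which the ideal gap at this step size is at most $e^{-c\sqrt d}$.

### 1.2 Related work

The closest work is [7], whose framework and notation we use. It builds on the weak Poincaré inequalities of [1] and the Random Walk Metropolis analysis of [2]. Scaling limits for Multiple-try chains appear in [5, 13], and the limit $n\to\infty$ is studied in [13, 14].

Convergence rates are known for independent proposals [19] and on finite spaces [9]. Carigi et al. [8] obtain a spectral gap, uniform in $n$, for a Multiple-try preconditioned Crank–Nicolson algorithm. Their uniform result assumes a bounded Lipschitz log-likelihood, so the weights are bounded above and below.

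Pozza and Zanella [18] show that random walk multiproposal schemes on smooth strongly log-concave targets have gap $O((L/m)(\log n+\log d)^2/d)$. Theorem 4 complements this: in cases (E2) and (E3), the standard locally balanced algorithm does gain a factor $\log n$ over the order $1/d$, until it reaches the order $d^{-1/2}$ found for the ideal chain in [7].

Several of our tools have precedents. Truncated likelihood ratios are used in importance sampling [15] and approximate rejection sampling [6, 12]. Andrieu and Power [3] bound the functional (3) by the Dirichlet form of a chain by smoothing $f$, and also consider a reverse comparison. We follow that strategy, with quantiles in place of their linear averages. The half-step decomposition in Proposition 9 is familiar from the proximal sampler [10]. The cosine perturbation in Proposition 17 is adapted from [11].

### 1.3 Dirichlet forms and functional inequalities

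For a $\pi$-reversible kernel $P$, let
$$\mathcal E(P,f):=\frac12\int\pi(dx)P(x,dy)(f(x)-f(y))^2,\qquad\gamma(P):=\inf_f\frac{\mathcal E(P,f)}{\operatorname{Var}_\pi(f)}.$$
We write $\|f\|_{2,\pi}^2=\pi(f^2)$ and $\|f\|_{\rm osc}=\operatorname{ess\,sup}f-\operatorname{ess\,inf}f$. On $\mathbb R^d$ we also use
$$\mathcal E_\sigma(f):=\inf\left\{\|f-u\|_{2,\pi}^2+\sigma^2\pi(|\nabla u|^2):u\text{ bounded and Lipschitz}\right\}.\tag{3}$$
Both $\mathcal E(P,\cdot)^{1/2}$ and $\mathcal E_\sigma^{1/2}$ are seminorms bounded by $\sqrt2\|\cdot\|_{2,\pi}$. Inequalities between them therefore need only be checked on bounded functions. The letter $C$ denotes universal constants that may change between occurrences.

We use two classical inequalities.

- **Poincaré inequality** [4]. If $\nu\propto e^{-\phi}$ with $\nabla^2\phi\succeq I$, then $\operatorname{Var}_\nu(u)\le\nu(|\nabla u|^2)$. This includes the standard Gaussian law.
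- **Maurey's inequality** [17]. If $\xi$ is standard Gaussian, $\phi\ge0$ is continuous and $\phi^\square(x):=\inf_y\{\phi(y)+|x-y|^2/4\}$, then $\mathbb Ee^{\phi^\square(\xi)}\cdot\mathbb Ee^{-\phi(\xi)}\le1$.

## 2 Comparison of Multiple-try chains

### 2.1 Comparison to the ideal chain

With $Y_i$ independent draws from $q(x,\cdot)$, set
$$\delta_n(x):=\mathbb E\Big(\frac1n\sum_{i=1}^n\varpi(x,Y_i)-1\Big)_+,\qquad v_n(x,y):=\frac{\varpi(x,y)+\varpi(y,x)}n+\delta_n(x)+\delta_n(y).$$
We compare $P_n$ with $P_\infty$ in one step. Only upward fluctuations of the weight averages enter, which is why negative moments are not needed.

**Proposition 5.** *Off the diagonal, $\pi(x)P_n(x,y)\ge\pi(x)P_\infty(x,y)/(1+v_n(x,y))$. Consequently (1) holds with*
$$\beta_n(s):=\frac12\int_{x\ne y}\pi(dx)P_\infty(x,dy)\Big(1-\frac s{1+v_n(x,y)}\Big)_+,$$
*and this function has the limits and the upper bound stated in Theorem 1.*

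*Proof.* See Appendix A.2. ∎

**Proposition 6.** *For each $p\ge1$ there is $c_p>0$ with the following property. For all $n\ge1$ and $s\ge1+n^{-1/2}$, there is a three-state example with $M_\varpi(2p)\le2$ and $\varpi\ge1/2$ in which (1) forces $\beta_n(s)\ge c_pR_{n,p}(s)$.*

*Proof.* See Appendix A.3. ∎

### 2.2 Comparison to the capped chain

**Proposition 7.** *For all $n\ge1$, $N>1$ and $x\ne y$,*
$$\pi(x)P_n(x,y)\ge\frac nN\Big(1-\frac1N\Big)^{2n-2}\pi(x)\bar P_N(x,y).$$

*Proof.* See Appendix A.4. ∎

**Proposition 8.** *For each $n\ge2$, the infimum of $\mathcal E(P_n,f)/\mathcal E(\bar P_n,f)$ over all $\pi,q,w,f$ equals $(1-1/n)^{2n-2}$.*

*Proof.* See Appendix A.5. ∎

## 3 Convergence analysis for log-concave targets

In Sections 3.1 and 3.2, Assumption 1 is in force. In the lemmas and proofs we rescale space so that the proposal has unit variance. Let $V$ be half the rescaled potential, and put $h=L\sigma^2/2$ and $\mu=m\sigma^2/2$. Then $w(x,y)=e^{V(x)-V(y)}$, $B(x)=\mathbb EV(x+\xi)-V(x)$, and
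$$\mu I\preceq\nabla^2V\preceq hI,\qquad h\le\tfrac12,\qquad2hb\le K,\qquad|B(x)-B(y)|\le K+\tfrac\mu4|x-y|^2.\tag{4}$$
The Bregman divergence $D(z,y):=V(y)-V(z)-\langle\nabla V(z),y-z\rangle$ satisfies the standard bounds
$$D(z,y)\ge\tfrac\mu2|y-z|^2,\qquad|\nabla V(y)-\nabla V(z)|^2\le2hD(z,y).\tag{5}$$

### 3.1 Upper bound for the ideal chain

**Proposition 9.** *For all $f\in\mathrm L^2(\pi)$, $\mathcal E(P_\infty,f)\le4\mathcal E_\sigma(f)$.*

*Proof.* Let $W(x)=\int q(x,y)e^{-V(y)}dy$. Off the diagonal,
$$\pi(x)P_\infty(x,y)=q(x,y)\min\left\{\frac{\pi(x)e^{-V(y)}}{W(x)},\frac{\pi(y)e^{-V(x)}}{W(y)}\right\}.$$
Write $q(x,y)=\int q'(x,z)q'(z,y)dz$, where $q'(x,\cdot)=\mathcal N(x,I/2)$. Let $u$ be bounded and Lipschitz. For any function $\bar u$, we have $(u(x)-u(y))^2\le2(u(x)-\bar u(z))^2+2(u(y)-\bar u(z))^2$. By symmetry,
$$\mathcal E(P_\infty,u)\le2\iiint\frac{\pi(x)q'(x,z)}{W(x)}\,q'(z,y)e^{-V(y)}\,(u(x)-\bar u(z))^2\,dx\,dy\,dz.$$

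For fixed $z$, the measure in $x$ has potential $2V(x)+|x-z|^2+\log W(x)$. The function $\log W(x)+|x|^2/2$ is a log-Laplace transform, hence convex, so this potential has Hessian at least $I$. Take $\bar u(z)$ to be the mean of $u$ under the normalised measure. The Poincaré inequality lets us replace the square by $|\nabla u(x)|^2$, and integrating out $z$ and $y$ gives $\mathcal E(P_\infty,u)\le2\pi(|\nabla u|^2)$.

Finally, $\mathcal E(P_\infty,f)\le4\|f-u\|_{2,\pi}^2+2\mathcal E(P_\infty,u)$. ∎

### 3.2 Lower bound for the capped chain

**Proposition 10.** *If $N\ge\max\{n_\star,e^{1800}\}$, then $\mathcal E_\sigma(f)\le e^{CK}\mathcal E(\bar P_N,f)$ for all $f\in\mathrm L^2(\pi)$. The same holds with $P_\infty$ in place of $\bar P_N$.*

*Proof.* For finite $N$, combine Lemmas 14 and 15 below. By (2), $\tau_N\le N\cdot(qw)$, so $\bar q_N\ge\min\{Nq,q^w\}$. Hence $\pi\otimes\bar q_N\to\pi\otimes q^w$ in total variation, and $\mathcal E(\bar P_N,f)\to\mathcal E(P_\infty,f)$ for bounded $f$. ∎

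Fix such an $N$, and write $\tau=\tau_N$ and $a=\sqrt{2\log N}$. Then $a\ge60$ and $b\le a^2/4$. Since $\pi(y)/\pi(x)=w(x,y)^2$, definition (2) gives, for $x\neq y$,
$$\bar P_N(x,y)=Nq(x,y)\min\left\{1,\ w(x,y)^2,\ \frac{w(x,y)}{\tau(x)},\ \frac{w(x,y)}{\tau(y)}\right\}.\tag{6}$$
So we need only upper bounds on $\tau$. We obtain them by comparison with a linear potential.

Let $\varphi$ be the standard normal density. For a slope $g\ge0$, define $\Psi(g)$ by requiring that
$$\nu_g(\zeta):=N\min\{1,e^{g\zeta-\Psi(g)}\}\varphi(\zeta)$$
be a probability density on $\mathbb R$.

**Lemma 11.** *Let $g\ge0$ and $t=\min\{g,a\}$. Then:*

1. *$a^2/2-2g\le\Psi(g)\le gt+(a^2-t^2)/2$;*
2. *$\int(\zeta-t)^2\nu_g(\zeta)d\zeta\le4$;*
3. *$\Psi(|g\mathbf e+v|)\le\Psi(g)+t\langle\mathbf e,v\rangle+|v|^2+2$ for all unit vectors $\mathbf e$ and all $v\in\mathbb R^d$.*

*Proof.* See Appendix B.1. ∎

**Lemma 12.** *For all $x,z$, $\ \log\tau(x)\le D(z,x)+\Psi(|\nabla V(z)|)-B(z)+3K$.*

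*Proof.* See Appendix B.2. ∎

We linearise $V$ near the point where a step from $x$ lands. Let $\Pi$ be the projection onto the centred ball of radius $a$, and let $\bar x$ solve
$$\bar x=x-\Pi(\nabla V(\bar x)).$$
Since $h\le1/2$, the contraction principle shows that $\bar x$ exists, is unique, and is $2$-Lipschitz in $x$. Write $\nabla V(\bar x)=g\mathbf e$ with $g\geq 0$ and $|\mathbf e|=1$, using a fixed $\mathbf e$ when $g=0$. Set
$$t=\min\{g,a\},\qquad A=D(\bar x,x),\qquad\Theta=A+\Psi(g)-B(\bar x),\qquad\zeta(y)=\langle\mathbf e,x-y\rangle.$$
Then $x=\bar x+t\mathbf e$. By the definition of $D$ and Lemma 12,
$$\log w(x,y)=A+g\zeta(y)-D(\bar x,y),\qquad\log\tau(x)\le\Theta+3K.\tag{7}$$

Consider the point $x-\zeta\mathbf e+\xi^\perp$, where $\xi^\perp$ is standard Gaussian on $\mathbf e^\perp$ and $\zeta$ is independent of it. When $\zeta\sim\nu_g$, call its law $\kappa_x$. When $\zeta\sim\mathcal N(t,1)$, its law is $Q_x:=\mathcal N(\bar x,I)$.

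**Lemma 13.** *There is a universal $C_1\ge3$ such that, for every $x$, the set*
$$G_x:=\{y:\ |\zeta(y)-t|\le20,\ \ D(\bar x,y)\le B(\bar x)+C_1K,\ \ \log\tau(y)\le\Theta+C_1K\}$$
*has probability at least $0.95$ under both $\kappa_x$ and $Q_x$.*

*Proof.* See Appendix B.3. ∎

The capped chain reaches most of $Q_x$ in one step when $g$ is moderate, and in two steps when $g$ is large. This gives the next bound.

**Lemma 14.** *For bounded measurable $f$, there is a measurable $r\ge0$ such that $\pi(r^2)\le e^{CK}\mathcal E(\bar P_N,f)$ and*
$$Q_x\big(\{y:|f(y)-f(x)|>r(x)\}\big)\le1/5\quad\text{for all }x.\tag{8}$$

*Proof.* See Appendix B.4. ∎

**Lemma 15.** *If $f$ is bounded and (8) holds, then $\mathcal E_1(f)\le37\pi(r^2)$.*

*Proof.* Let $f_x(v)$ be the $v$-quantile of $f$ under $Q_x$, and put $u(x)=3\int_{1/3}^{2/3}f_x(v)dv$. By (8), $|f_x(v)-f(x)|\le r(x)$ for $v\in[1/4,3/4]$. In particular $|u-f|\le r$.

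Let $\delta=|x-x'|\le1/12$. By Pinsker's inequality and the Lipschitz bound on $\bar x$, the total variation distance between $Q_x$ and $Q_{x'}$ is at most $\delta$. So $f_x(v-\delta)\le f_{x'}(v)\le f_x(v+\delta)$ for $v\in[1/3,2/3]$, and
$$|u(x')-u(x)|\le3\delta\,\big(f_x(3/4)-f_x(1/4)\big)\le6\delta\min\{r(x),\sup|f|\}.$$
Thus $u$ is bounded and Lipschitz, with $|\nabla u|\le6r$ almost everywhere. Insert $u$ in (3). ∎

### 3.3 Scope and sharpness

We first verify (E1)–(E3), in the original coordinates. Case (E1) follows from $0\le B\le L\sigma^2d/4$. In case (E2), $B$ is constant.

In case (E3), condition (a) holds with $K=1$, and
$$B(x)=\frac14\int_0^{\sigma^2}\mathbb E\,\Delta U(x+\sqrt v\,\xi)\,dv.$$
So $B$ is Lipschitz with constant $\ell=\Lambda/(4L)$, and $|\Delta B|\le\sigma^2\Lambda d/4$. Condition (b) follows from $\ell|x-y|\le2\ell^2/m+m|x-y|^2/8$. For (c), the variable $B(x+\sigma\xi)-B(x)$ has standard deviation at most $\sigma\ell\le\ell/\sqrt L$. Its mean has modulus at most $\sigma^4\Lambda d/8\le\Lambda/(8L^2)$.

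**Proposition 16.** *If Assumption 1 holds and $\pi$ is Gaussian, then*
$$\sup_f\frac{\mathcal E(P_\infty,f)}{\mathcal E(P_n,f)}\ge e^{-3K/2}\max\{1,n_\star/n\}.$$

**Proposition 17.** *Let $\sigma=d^{-1/4}$ and $U(x)=\frac12\sum_i\big(x_i^2-\sigma^2\cos(x_i/\sigma)\big)$, with $q$ and $w$ as in Assumption 1. Then $\frac12I\preceq\nabla^2U\preceq\frac32I$, and (a) holds with $K=1$ for $d\ge3$. Nevertheless, $\gamma(P_\infty)\le e^{-c\sqrt d}$ for a universal $c>0$ and all large $d$.*

Both propositions are proved in Appendix B.5.

## 4 Conclusions

Given a moment of order $2p$, the remainder in the comparison between Multiple-try Metropolis and its ideal limit has worst-case order $(ns)^{-(2p-1)}$ for $s\ge2$. Negative moments do not improve this. The remainder disappears for every target if the ideal proposal is capped at level $n$. For locally balanced weights on smooth log-concave targets it disappears without capping, and the lazy chain converges exponentially.

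The constants in Theorems 1 and 2 are explicit and small. The universal constant in Theorems 3 and 4 is very large, so those results describe scaling rather than practical run lengths. We have shown that the threshold $n_\star$ is sharp only for Gaussian targets, and our convergence bounds, like those of [7], concern the lazy chain.

## Appendix A. Proofs for Section 2

### A.1 Transition densities

Let $T_x=\sum_{i=2}^nw(x,Y_i)$ and $T_y=\sum_{i=2}^nw(y,Z_i)$, where the $Y_i\sim q(x,\cdot)$ and $Z_i\sim q(y,\cdot)$ are all independent. By exchangeability of the candidates in Algorithm 1, for $x\ne y$,
$$\pi(x)P_n(x,y)=n\,\mathbb E\min\left\{\frac{\pi(x)q(x,y)w(x,y)}{w(x,y)+T_x},\ \frac{\pi(y)q(y,x)w(y,x)}{w(y,x)+T_y}\right\}.\tag{9}$$
For a Metropolis–Hastings kernel with proposal $k$, the corresponding expression is $\min\{\pi(x)k(x,y),\pi(y)k(y,x)\}$. In particular, (9) recovers the bound $\mathcal E(P_n,f)\le n\mathcal E(P_1,f)$ of [7, 18].

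### A.2 Proof of Proposition 5

Put
$$S=\frac{w(x,y)+T_x}{n\,(qw)(x)},\qquad S'=\frac{w(y,x)+T_y}{n\,(qw)(y)}.$$
By (9) and Jensen's inequality,
$$\pi(x)P_n(x,y)\ge\pi(x)P_\infty(x,y)\,\mathbb E\frac1{\max\{S,S'\}}\ge\frac{\pi(x)P_\infty(x,y)}{1+\mathbb E(S-1)_++\mathbb E(S'-1)_+}.$$
Adding one more independent weight to $T_x$ shows that $\mathbb E(S-1)_+\le\varpi(x,y)/n+\delta_n(x)$, and likewise for $S'$. This proves the pointwise bound. Multiplying by $(f(x)-f(y))^2/2$ and integrating gives (1).

The $\mathrm L^1$ law of large numbers gives $v_n\to0$ pointwise. Both limits of $\beta_n$ then follow by bounded convergence.

Now let $\epsilon=s-1>0$ and $k=2p-1\ge1$. The integrand defining $\beta_n$ is at most $(v_n-\epsilon)_+/s$. Split $\epsilon$ equally among the four terms of $v_n$. Off the diagonal, $\pi\otimes P_\infty$ is symmetric and bounded by $\pi\otimes q^w$, so
$$s\beta_n(s)\le(\pi\otimes q^w)\big((\varpi/n-\epsilon/4)_+\big)+\pi\big((\delta_n-\epsilon/4)_+\big).$$

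We have $(\pi\otimes q^w)(\varpi^k)=M_\varpi(2p)$. The expected positive part of a centred variable is at most half its standard deviation, so $\delta_n(x)^2\le\frac1{4n}\int q^w(x,dy)\varpi(x,y)$. Jensen's inequality then gives $\pi(\delta_n^{2k})\le(4n)^{-k}M_\varpi(2p)$.

Apply $(v-c)_+\le c(v/c)^j$, valid for $j\ge1$, with $j=k$ in the first term and $j=2k$ in the second:
$$\beta_n(s)\le\frac{\epsilon M_\varpi(2p)}{4s}\left[\Big(\frac4{n\epsilon}\Big)^k+\Big(\frac4{n\epsilon^2}\Big)^k\right]\le\frac{\epsilon M_\varpi(2p)}{4s}\Big(\frac{4s}{n\epsilon^2}\Big)^k=M_\varpi(2p)R_{n,p}(s).\qquad∎$$

### A.3 Proof of Proposition 6

Keep $\epsilon=s-1$ and $k=2p-1$. Let $W\ge2$ and $\theta=1/(2W)$. On $\{0,1,*\}$, take $\pi(0)=\pi(1)=W^{-k}/2$ and $q(*,*)=1$. For $i\in\{0,1\}$, set
$$q(i,1-i)=\theta,\quad q(i,i)=1-\theta,\quad w(i,1-i)=W,\quad w(i,i)=w_0:=\frac1{2(1-\theta)}.$$
All other weights equal $1$. Then $qw=1$, $\varpi\ge1/2$ and $M_\varpi(2p)\le3/2$.

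We have $P_\infty(0,1)=1/2$ and $P_n(0,1)=\eta/2$, where $\eta=\mathbb E[1/\max\{S,S'\}]$. Here $S,S'$ are independent copies of $(W+JW+(n-1-J)w_0)/n$, with $J\sim\mathrm{Bin}(n-1,\theta)$. Testing (1) on $f=\mathbf 1_{\{1\}}$ gives
$$\beta_n(s)\ge\tfrac14W^{-k}(1-s\eta).\tag{10}$$

We claim that, for a universal $c_0\in(0,1]$,
$$\eta\le1-c_0\sqrt{W/n}\qquad\text{whenever }2\le W\le n/4.\tag{11}$$
Write $\eta=\mathbb E[1/S]-\frac12\mathbb E|1/S-1/S'|$. From state $0$, the probability of selecting state $1$ is
$$\tfrac12\mathbb E[1/S]=\mathbb E\frac{J_0W}{J_0W+(n-J_0)w_0},\qquad J_0\sim\mathrm{Bin}(n,\theta).$$
The ratio is concave in $J_0$, so Jensen's inequality gives $\mathbb E[1/S]\le1$.

Next, $\mathbb ES\le2$, so Cauchy–Schwarz gives $\mathbb E|1/S-1/S'|\ge\frac14(\mathbb E|S-S'|^{1/2})^2$. We have $S-S'=(W-w_0)(J-J')/n$, with $J'$ an independent copy of $J$. The variance $v$ of $J-J'$ satisfies $v\ge n/(2W)\ge1$, and its fourth moment is at most $v+3v^2\le4v^2$. By the Paley–Zygmund inequality, $\mathbb E|J-J'|^{1/2}\ge v^{1/4}/C$. This proves (11).

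If $n^{-1/2}\le\epsilon\le c_0/4$, take $W=4n\epsilon^2/c_0^2$. Then (11) gives $\eta\le1-2\epsilon$, and (10) gives $\beta_n(s)\ge\frac\epsilon4W^{-k}\ge c_pR_{n,p}(s)$.

If $\epsilon>c_0/4$, take $W=2ns$. Since $S\ge W/n$, we have $s\eta\le1/2$. Hence $\beta_n(s)\ge\frac18(2ns)^{-k}\ge c_pR_{n,p}(s)$. ∎

### A.4 Proof of Proposition 7

For $w,\tau>0$ and $T\ge0$,
$$\frac w{w+T}\ge\frac{\min\{1,w/\tau\}}{1+T/\tau}.$$
Moreover,
$$\frac1{1+T_x/\tau_N(x)}\ge\prod_{i=2}^n\frac1{1+w(x,Y_i)/\tau_N(x)}\ge\prod_{i=2}^n\left(1-\min\left\{1,\frac{w(x,Y_i)}{\tau_N(x)}\right\}\right)=:H_x.$$
Define $H_y$ in the same way from the $Z_i$. Both lie in $[0,1]$, so (9) gives
$$\pi(x)P_n(x,y)\ge\frac nN\,\mathbb E[H_xH_y]\,\min\{\pi(x)\bar q_N(x,y),\pi(y)\bar q_N(y,x)\}.$$
The $2n-2$ factors in $H_xH_y$ are independent, and each has mean $1-1/N$ by (2). ∎

### A.5 Proof of Proposition 8

Proposition 7 gives the lower bound. For the upper bound, let $\pi$ be uniform on $\{0,1,0',1'\}$ and let $\delta>0$ be small. From $i'$, propose $i$. From $i\in\{0,1\}$, propose

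- $1-i$, with probability $\delta$ and weight $1$;
- $i'$, with probability $\theta$ and weight $1/\delta$;
- $i$, with the remaining probability and weight $\delta$.

Choose $\theta$ so that $\theta+\delta+(1-\theta-\delta)\delta=1/n$. Then $\tau_n(0)=\tau_n(1)=1$, and by symmetry $\bar P_n(0,1)=n\delta$.

Splitting (9) according to whether any primed state is drawn gives $P_n(0,1)\le n\delta\,((1-\theta)^{2n-2}+\delta)$. Only the edge $\{0,1\}$ contributes to the Dirichlet forms of $f=\mathbf 1_{\{1,1'\}}$. Let $\delta\to0$, so that $\theta\to1/n$. ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Lemma 11

The function $\Psi$ is continuous, with $\Psi(0)=a^2/2$ and $\nu_0=\varphi$. Let $g>0$. The inequality $\min\{1,v\}\le v^{t/g}$ gives $1\le N\exp(t^2/2-t\Psi(g)/g)$. In each of the cases $t=g$ and $t=a$, this is the upper bound in part 1.

Put $\zeta_0=\Psi(g)/g$. Since $\nu_g=N\varphi$ on $[\zeta_0,\infty)$,
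$$\int_{\zeta_0}^\infty\varphi\le e^{-a^2/2}\le\tfrac12\varphi(a-\tfrac12)\le\int_{a-1}^\infty\varphi.$$
So $\zeta_0\ge a-1$. If $g\ge a$, the upper bound on $\Psi$ also gives $\zeta_0\le a$. In all cases, $\zeta_*:=\min\{g,\zeta_0\}$ lies in $[t-1,t]$.

Let $\nu_g^-$ be $\nu_g$ conditioned on $(-\infty,\zeta_0)$. For both $\nu_g$ and $\nu_g^-$, the density relative to $\mathcal N(\zeta_*,1)$ is nondecreasing to the left of $\zeta_*$ and nonincreasing to the right. Chebyshev's association inequality, applied on each half-line, shows that both laws have second moment at most $1$ about $\zeta_*$. This proves part 2.

Implicit differentiation of $\int\nu_g=1$ shows that $\Psi'(g)$ is the mean of $\nu_g^-$. Hence $|\Psi'(g)-t|\le2$, which gives the lower bound in part 1.

It also shows that $\Psi(|\cdot|)-H$ is $2$-Lipschitz, where $H(v)=\int_0^{|v|}\min\{s,a\}ds$. The gradient of $H$ is the projection $\Pi$, which is $1$-Lipschitz. Therefore
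$$\Psi(|g\mathbf e+v|)\le\Psi(g)+t\langle\mathbf e,v\rangle+\tfrac12|v|^2+2|v|,$$
and part 3 follows. ∎

### B.2 Proof of Lemma 12

In this proof write $\nabla V(z)=g\mathbf e$ and $\xi=-\zeta\mathbf e+\xi^\perp$. Fix $y$ and define $\phi(v)=D(z,y+v)$ on $\mathbf e^\perp$. Smoothness in the direction $\mathbf e$, followed by (4) and (5), gives
$$\mathbb E\phi(\xi^\perp)\ge\mathbb ED(z,y+\xi)-\tfrac h2=D(z,y)+B(y)-\tfrac h2\ge B(z)-K-\tfrac h2.$$
By convexity and (5), $\phi^\square\ge\phi-|\nabla\phi|^2\ge(1-2h)\phi$. Maurey's and Jensen's inequalities, with $2hb\le K$, now give
$$\mathbb Ee^{-D(z,y+\xi^\perp)}\le e^{-(1-2h)\mathbb E\phi(\xi^\perp)}\le e^{-B(z)+3K}\qquad\text{for every }y.$$

Let $\log\bar\tau$ be the claimed bound. Since $\log w(x,x+\xi)=D(z,x)+g\zeta-D(z,x-\zeta\mathbf e+\xi^\perp)$, we obtain $\mathbb E[w(x,x+\xi)\mid\zeta]\le\bar\tau e^{g\zeta-\Psi(g)}$. By concavity of $\min\{1,\cdot\}$,
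$$\mathbb E\min\{1,w(x,x+\xi)/\bar\tau\}\le\mathbb E\min\{1,e^{g\zeta-\Psi(g)}\}=1/N.$$
Comparing with (2) gives $\tau(x)\le\bar\tau$. ∎

### B.3 Proof of Lemma 13

Let $Y=x-\zeta\mathbf e+\xi^\perp$ have either law. In both cases $\mathbb E(\zeta-t)^2\le4$, so $\mathbb P(|\zeta-t|>20)\le0.01$. By Markov's inequality, it suffices to prove
$$\mathbb E(D(\bar x,Y)-B(\bar x))_+\le CK,\qquad\mathbb E(\log\tau(Y)-\Theta)_+\le CK.\tag{12}$$
Let $Y_0=\bar x+\zeta'\mathbf e+\xi^\perp$, with $\zeta'$ an independent standard normal variable. Then $Y_0\sim\mathcal N(\bar x,I)$, and $\rho:=|Y-Y_0|$ satisfies $\mathbb E\rho^2\le5$.

*The first bound.* We have $\mathbb ED(\bar x,Y_0)=B(\bar x)$. By the Gaussian Poincaré inequality and (5),
$$\operatorname{Var}D(\bar x,Y_0)\le\mathbb E|\nabla V(Y_0)-g\mathbf e|^2\le2hB(\bar x)\le K.\tag{13}$$
Also $D(\bar x,Y)\le D(\bar x,Y_0)+\rho|\nabla V(Y_0)-g\mathbf e|+h\rho^2/2$. This proves the first bound in (12).

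*The second bound.* Put $v=\nabla V(Y)-g\mathbf e$. Apply Lemma 12 with both points equal to $Y$, and then Lemma 11(3):
$$\log\tau(Y)-\Theta\le\big(t\langle\mathbf e,v\rangle-A\big)+|v|^2+\big(B(\bar x)-B(Y)\big)+5K.$$
By (13), $\mathbb E|v|^2\le2K+2h^2\mathbb E\rho^2\le CK$. By condition (c) and (4), $\mathbb E(B(\bar x)-B(Y))_+\le2K+\frac\mu4\mathbb E\rho^2\le CK$. It remains to bound the first bracket, uniformly in $t$.

Let $F(y)=V(y+t\mathbf e)-V(y)$. Its Hessian has operator norm at most $h$. Averaging the two lower bounds on $D$ in (5), and using $2h\le1$, gives
$$F(y)-t\langle\mathbf e,\nabla V(y)\rangle=D(y,y+t\mathbf e)\ge\tfrac\mu4t^2+\tfrac12|\nabla F(y)|^2.$$
Since $x=\bar x+t\mathbf e$, (4) gives
$$\mathbb EF(Y_0)=A+gt+B(x)-B(\bar x)\le A+gt+K+\tfrac\mu4t^2.$$
With $M=|\nabla F(Y)|$, these two displays yield
$$t\langle\mathbf e,v\rangle-A\le K+F(Y)-\mathbb EF(Y_0)-\tfrac12M^2.\tag{14}$$

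Set
$$\bar M=\mathbb E|\nabla F(Y_0)|,\qquad\omega=|M-\bar M|,\qquad\chi=\frac{|F(Y_0)-\mathbb EF(Y_0)|}{\bar M+1}.$$
The function $|\nabla F|$ is $h$-Lipschitz. The Gaussian Poincaré inequality therefore gives $\operatorname{Var}|\nabla F(Y_0)|\le1$, and then $\operatorname{Var}F(Y_0)\le\bar M^2+1$. Thus $\mathbb E\omega^2\le C$ and $\mathbb E\chi^2\le1$.

Taylor expansion at $Y$ gives $F(Y)\le F(Y_0)+\rho M+\rho^2$. So the right side of (14) is at most
$$K+(M+\omega+1)\chi+\rho M+\rho^2-\tfrac12M^2\le K+\tfrac12(\chi+\rho)^2+(\omega+1)\chi+\rho^2.$$
The last expression is nonnegative and has mean at most $CK$. ∎

### B.4 Proof of Lemma 14

*Step 1: the capped chain dominates $\kappa_x$ on $G_x$.* The density of $\kappa_x$ is
$$\kappa_x(y)=Nq(x,y)\min\{1,e^{g\zeta(y)-\Psi(g)}\}.$$
Let $y\in G_x$ and $\zeta=\zeta(y)$. By (7),
$$\log w(x,y)\ge A+g\zeta-B(\bar x)-C_1K.\tag{15}$$
Hence both $w(x,y)/\tau(x)$ and $w(x,y)/\tau(y)$ are at least $e^{g\zeta-\Psi(g)-CK}$.

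By Lemma 11(1) and $2b\le a^2/2$,
$$g\zeta+\Psi(g)-2b\ge g(t-22)\ge-121,$$
where the last step uses that $t=g$ or $t=a\ge22$. With (15), this gives $w(x,y)^2\ge e^{g\zeta-\Psi(g)-CK}$ as well. From (6) we conclude that
$$\kappa_x(y)\le e^{CK}\bar P_N(x,y),\qquad y\in G_x\setminus\{x\}.\tag{16}$$

*Step 2: the case $g\le a-20$.* Here $t=g$ and $Q_x(y)=q(x,y)e^{g\zeta-g^2/2}$. On $G_x$ we have $|\zeta|\le a$, so $e^{g\zeta-g^2/2}\le e^{\zeta^2/2}\le N$. Lemma 11(1) also gives $e^{g\zeta-g^2/2}\le Ne^{g\zeta-\Psi(g)}$. Hence $Q_x\le\kappa_x$ on $G_x$.

Let $Y\sim Q_x$ and $E_x=\{Y\in G_x\}$. By (16),
$$\mathbb E[(f(Y)-f(x))^2;E_x]\le e^{CK}\int\bar P_N(x,dy)(f(y)-f(x))^2.\tag{17}$$

*Step 3: the case $g>a-20$.* Now $a-20<t\le a$. Define
$$Z=x-\zeta_1\mathbf e+\xi_1^\perp,\qquad Y=x-\zeta_2\mathbf e+\xi_2^\perp.$$
Here $\zeta_1\sim\nu_g$, $\zeta_2\sim\mathcal N(t,1)$ and the pair $(\xi_1^\perp,\xi_2^\perp)$ are independent. The pair is jointly Gaussian on $\mathbf e^\perp$, with standard marginals and cross-covariance $I/2$. Thus $Z\sim\kappa_x$ and $Y\sim Q_x$. Let $j_x(z,y)$ be their joint density, and let $E_x=\{Z\in G_x,\ Y\in G_x\}$.

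We compare $j_x$ with the density $J(x,z,y)$ of $(x+\xi_1,x+\xi_2)$, where $\xi_1,\xi_2$ are jointly Gaussian on $\mathbb R^d$ with standard marginals and cross-covariance $I/2$. Explicitly,
$$J(x,z,y)\propto\exp\big(-\tfrac13(|x-z|^2+|z-y|^2+|y-x|^2)\big).$$
This is symmetric in its three arguments, so
$$\int J(x,z,y)\,dx=q(z,y).\tag{18}$$

The densities $j_x$ and $J(x,\cdot,\cdot)$ differ only in the direction $\mathbf e$. For $z,y\in G_x$, the coordinates $\zeta_1=\zeta(z)$ and $\zeta_2=\zeta(y)$ lie in $[a-40,a+20]$. So $\nu_g(\zeta_1)\le N\varphi(\zeta_1)\le e^{40a}$, and
$$\frac{j_x(z,y)}{J(x,z,y)}\le C\,\nu_g(\zeta_1)\,e^{(\zeta_1^2+\zeta_2^2+(\zeta_1-\zeta_2)^2)/3}\le e^{2a^2/3+Ca}=Ne^{a^2/6+Ca}.\tag{19}$$

We next bound the flow from $z$ to $y$ from below. Put $\ell=A+g(t-20)-B(\bar x)$. By (15), both $\pi(z)$ and $\pi(y)$ are at least $\pi(x)e^{2\ell-CK}$. Using $B(\bar x)\le a^2/4$, $\Psi(g)\le gt+20a$ and $a\ge60$, we find
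$$2\ell\ge\tfrac32a^2-Ca,\qquad2\ell-\Theta\ge g(t-40)-\tfrac14a^2-20a\ge\tfrac34a^2-Ca.$$
Hence (6) gives, for distinct $z,y\in G_x$,
$$\pi(z)\bar P_N(z,y)=Nq(z,y)\min\left\{\pi(z),\pi(y),\frac{\sqrt{\pi(z)\pi(y)}}{\max\{\tau(z),\tau(y)\}}\right\}\ge Nq(z,y)\,\pi(x)\,e^{3a^2/4-Ca-CK}.$$
Combine this with (19). Since $\frac16a^2-\frac34a^2+Ca$ is bounded above by a universal constant,
$$\pi(x)j_x(z,y)\le e^{CK}\,\pi(z)\bar P_N(z,y)\,\frac{J(x,z,y)}{q(z,y)}\qquad\text{for distinct } z,y\in G_x.\tag{20}$$

*Step 4: conclusion.* In both cases define $\Gamma(x)=\mathbb E[(f(Y)-f(x))^2;E_x]$. We show that $\pi(\Gamma)\le e^{CK}\mathcal E(\bar P_N,f)$.

For the points $x$ of Step 2, integrate (17). For those of Step 3, use
$$(f(Y)-f(x))^2\le2(f(Z)-f(x))^2+2(f(Y)-f(Z))^2.$$
The first term is controlled by (16). For the second, apply (20) and integrate out $x$ using (18).

Finally, $\mathbb P(E_x)\ge0.9$ by Lemma 13. Markov's inequality then gives (8) with $r=\sqrt{10\Gamma}$. ∎

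### B.5 Proofs of Propositions 16 and 17

We work in rescaled coordinates. Let $A_\delta$ be the ball of radius $\delta$ about the origin. For $P\in\{P_1,P_\infty\}$, continuity of the densities shows that $\mathcal E(P,\mathbf 1_{A_\delta})/\pi(A_\delta)$ converges, as $\delta\to0$, to the acceptance probability at the origin. Call these limits $\alpha_1$ and $\alpha_\infty$. The ideal acceptance ratio from $x$ to $y$ is $(qw)(x)/(qw)(y)$.

*Proof of Proposition 16.* Translate so that $V(x)=\frac12x^\top Hx$. Then $\operatorname{tr}H=2b$ and $\operatorname{tr}H^2\le2hb\le K$. Gaussian integration gives
$$q^w(0,\cdot)=\mathcal N(0,(I+H)^{-1}),\qquad\frac{(qw)(0)}{(qw)(y)}=\exp\big(-\tfrac12y^\top H(I+H)^{-1}Hy\big).$$
By Jensen's inequality, $\alpha_\infty\ge e^{-\operatorname{tr}H^2/2}\ge e^{-K/2}$. On the other hand,
$$\alpha_1=\det(I+2H)^{-1/2}\le e^{-\operatorname{tr}H+\operatorname{tr}H^2}\le e^K/n_\star.$$
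Since $\mathcal E(P_n,\mathbf 1_{A_\delta})\le\min\{\pi(A_\delta),n\mathcal E(P_1,\mathbf 1_{A_\delta})\}$, the supremum is at least $\alpha_\infty/\min\{1,n\alpha_1\}$. The claim follows. ∎

*Proof of Proposition 17.* The Hessian bounds and (a) are immediate. After rescaling,
$$V(y)=\frac{\sigma^2}4\sum_i(y_i^2-\cos y_i),\qquad B(y)=\frac{\sigma^2}4\sum_i\big(1+(1-e^{-1/2})\cos y_i\big).$$
Jensen's inequality gives $(qw)(y)\ge e^{-B(y)}$. Hence
$$\gamma(P_\infty)\le\alpha_\infty\le\mathbb E\frac{w(0,\xi)}{(qw)(\xi)}\le\mathbb Ee^{V(0)-V(\xi)+B(\xi)}=\big(\mathbb Ee^{\sigma^2X}\big)^d,$$
where $X=\frac14\big((2-e^{-1/2})\cos\zeta-\zeta^2\big)$ and $\zeta\sim\mathcal N(0,1)$.

The variable $X$ is bounded above and square integrable, with $\mathbb EX=-\frac14(1-e^{-1/2})^2<0$. So $\mathbb Ee^{\sigma^2X}\le e^{-c\sigma^2}$ for a universal $c>0$ and all small $\sigma$. Since $\sigma^2d=\sqrt d$, the claim follows. ∎
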